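# THE ATTAINABLE ERROR RATES OF ANYTIME FEASIBILITY DETERMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulation effort is allocated sequentially among $r$ systems, and a system is declared feasible when its sample mean reaches a threshold. We ask at which exponential rates, viewed as functions of the unknown output distributions, the expected number of incorrect determinations can decay. The procedures considered are anytime (they are not told the budget) and sample every system infinitely often. For light-tailed scalar outputs, and any parametric or nonparametric model that meets a separability condition, we give an exact answer. A rate is attainable if and only if it does not exceed any system's own large deviations rate and certain explicit linear inequalities in the allocation fractions are solvable. Consequently, a rate is attainable on a model as soon as it is attainable on every set of at most $r$ of its members. Under a symmetry condition, the answer is the same for arbitrary decision rules. In one-parameter exponential families, a simple batch algorithm attains every attainable rate.

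## 1 BACKGROUND

Feasibility determination uses simulation to decide which of $r$ systems have a mean performance in $\Gamma=[\gamma,\infty)$. Szechtman and Yücesan (2008) studied it in the large deviations framework of Glynn and Juneja (2004). If system $i$ has rate function $I_i$ and receives a fixed fraction $p_i$ of the budget, the expected number of errors decays at rate $\min_i p_iI_i(\gamma)$. The best fractions give the rate
$$\Big(\sum_{i=1}^r 1/I_i(\gamma)\Big)^{-1}. \tag{1}$$
These fractions are unknown, so the authors proposed a sequential algorithm to learn them. It runs without knowing the budget, samples each system infinitely often, and decides by sample means. Their Theorem 2 asserts that it attains (1).

Convergence of the fractions does not, however, control the rare paths on which errors occur. In ranking and selection this was pointed out by Glynn and Juneja (2011) and Wu and Zhou (2018). For that problem, Li and Wan (2026) determine when tracking an allocation forces a zero rate, and Goldberger (2026) shows that the best static rate cannot be matched everywhere with three or more systems. Example 3 below shows that no procedure attains (1) for all light-tailed laws, so the assertion above cannot hold as stated. The question behind it remains: which decay rates can a sequential procedure deliver?

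Earlier work gives bounds. Locatelli, Gutzeit, and Carpentier (2016) attain a constant fraction of the sub-Gaussian version of (1). Ouhamma et al. (2021) raise the fraction to $1/4$, and find in experiments that adaptive rules can beat the best static one.

In the other direction, the standard tool is what we call the *stationary bound*. It evaluates the probability that the outputs imitate one wrong configuration throughout the run (Komiyama, Tsuchiya, and Honda 2022; Degenne 2023). For selection of the best with a known budget, Komiyama et al. obtain a matching algorithm only after replacing this bound by a limit of optimization problems with ever more stages. Similar gaps occur in controlled hypothesis testing (Nitinawarat, Atia, and Veeravalli 2013).

We answer the question exactly for procedures of the kind that Szechtman and Yücesan consider, under assumptions A1–A3 below. The stationary bound is not tight, because the outputs may imitate one configuration for a while and then change course. This phenomenon is familiar from coding with feedback (Berlekamp 1964). Our main finding is that in feasibility determination one change of course is all that has to be considered. Its cost is given by the two roots of a scalar equation for each system. We know of no earlier exact description of the attainable rates for this problem.

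Section 2 derives the necessary condition. Section 3 proves that it is sufficient and gives the batch algorithm. Section 4 solves the condition in three examples, and Section 5 closes with open questions.

## 2 LIMITS ON THE DECAY RATE

There are $r\ge2$ independent systems. System $i$ produces i.i.d. real replicates with law $\nu_i$ and mean $\mu_i$. We subtract $\gamma$ from all outputs, so that $\gamma=0$ from now on. We call $\nu=(\nu_1,\dots,\nu_r)$ a *configuration*, and a set $\mathscr D$ of configurations a *model*. A model need not be a product set, so it may encode known relations among the systems. Write
$$M_i(\theta)=\int e^{\theta x}\,\nu_i(dx),\qquad I_i(x)=\sup_\theta\{\theta x-\log M_i(\theta)\}.$$
Let $K(\cdot\|\cdot)$ denote relative entropy, and let $\mathscr M=\{p\ge0:\sum_ip_i=1\}$. Our assumptions are the following.

**A1.** For every $\nu\in\mathscr D$ and every $i$, $\mu_i\ne0$.

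**A2.** For every $\nu\in\mathscr D$ and every $i$, the set $\{\theta:M_i(\theta)<\infty\}$ is open, and $\nu_i$ puts mass on both $(-\infty,0)$ and $(0,\infty)$.

**A3.** $\mathscr D$ has a separable metric with the following property. If $\nu'\to\nu$, then for every $i$ and every $q>1$, eventually $\nu_i\ll\nu_i'$, and $\int(d\nu_i/d\nu_i')^q\,d\nu_i'\to1$.

Assumption A3 is used only for sufficiency. It holds for every countable model. It also holds for every subset of a product of finite-dimensional exponential families with open natural parameter sets, such as normal laws with unknown means and variances. A nonparametric example is the set of laws with a continuous positive density on a given compact interval, with the uniform distance between log densities.

A *procedure* chooses the system to simulate at each step, using past observations and possibly independent random numbers. It is not told the budget, and it samples every system infinitely often, almost surely under each $\nu\in\mathscr D$. After $n$ steps, system $i$ has $N_i(n)$ replicates with sum $S_i(n)$, and it is declared feasible if $S_i(n)\ge0$. Let $g_n(\nu)$ be the expected number of incorrect determinations. A target $R:\mathscr D\to(0,\infty)$ is *attainable* if a single procedure satisfies
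$$\limsup_{n\to\infty}\frac1n\log g_n(\nu)\le-R(\nu)\qquad\text{for all }\nu\in\mathscr D.$$

Fix $\nu$, let $\sigma_i$ be the sign of $\mu_i$, and put $\psi_i(\theta)=\log M_i(-\sigma_i\theta)$. By A1 and A2, $\psi_i$ is strictly convex, $\psi_i(0)=0$, $\psi_i'(0)<0$, and $\psi_i\to\infty$ at the right end of its domain. Its minimum $-I_i(0)$ is attained at some $\theta_i^*>0$. For $0<R\le I_i(0)$, the equation
$$\psi_i(\theta)=-R$$
therefore has roots $0<a_i\le\theta_i^*\le b_i$, which depend continuously on $R$. Taking $R=R(\nu)$, and writing $s^\pm=\max(\pm s,0)$, define
$$\varphi_{ij}(s)=\mathbf 1\{i=j\}\,b_i(\sigma_is)^+-a_i(\sigma_is)^-.$$
The dependence of these quantities on $\nu$ is left implicit.

**Condition L.**

(i) $R(\nu)\le\min_iI_i(0)$ for every $\nu\in\mathscr D$.

(ii) For every vector $Q=(Q_1,\dots,Q_r)$ of laws with finite means $m_1,\dots,m_r$, there is $p\in\mathscr M$ such that
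$$\sum_{i=1}^rp_i\big[K(Q_i\|\nu_i)+\varphi_{ij}(m_i)\big]\ge R(\nu) \tag{2}$$
for all $j$ and all $\nu\in\mathscr D$ whose $r$ relative entropies in (2) are finite.

Here $Q$ is the apparent behavior of the outputs, and $p$ is the procedure's response to it. The entropies are the cost of that appearance under $\nu$. The term with $b_j$ is the net cost of later dragging system $j$ back across the threshold. The terms with $a_i$ account for the time needed to repair the signs that are already wrong.

**Proposition 1** *Under A1 and A2, every attainable target satisfies Condition L.*

*Proof:* Fix $\nu\in\mathscr D$ and $0<R'<R(\nu)$. Summing $g_n(\nu)$ over $n\ge t$ shows that, for all large $t$,
$$P_\nu(\text{an error occurs at some step }n\ge t)\le e^{-R't}. \tag{3}$$
Regard the replicates of each system as an infinite list drawn in advance. If the first $t$ entries of list $i$ have a sum of sign $-\sigma_i$, then an error occurs at a step $n\ge t$, since system $i$ is sampled infinitely often. By Cramér's theorem (Dembo and Zeitouni 1998, Theorem 2.2.3), this has probability $\exp(-tI_i(0)+o(t))$. Comparing with (3) and letting $R'\uparrow R(\nu)$ proves (i).

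For (ii), run the procedure on outputs drawn from $Q$. Since $\mathscr M$ is compact, there is $p\in\mathscr M$ such that
$$\limsup_nP_Q\big(|N(n)/n-p|<\varepsilon\big)>0\qquad\text{for every }\varepsilon>0. \tag{4}$$
This $p$ does not depend on $\nu$. Suppose that every $K_i=K(Q_i\|\nu_i)$ is finite, and fix $j$. Put $y_i=p_i\sigma_im_i$ and $G=\{j\}\cup\{i:y_i<0\}$. Take $\delta>0$ so small that $y_i+2\delta<0$ whenever $y_i<0$. We produce an error in two phases.

For the first phase, let $B_n$ be the event that $\sigma_iS_i(n)\le n(y_i+\delta)$ for all $i$, and that the log likelihood ratio of $Q$ to $\nu$ over the first $n$ steps is at most $n(\sum_ip_iK_i+\delta)$. The strong law on each list, together with (4), gives $\limsup_nP_Q(B_n)>0$. Hence, along a subsequence,
$$P_\nu(B_n)\ge\exp\Big\{-n\Big(\sum_ip_iK_i+\delta\Big)-O(1)\Big\}.$$

For the second phase, take $i\in G$. Let $\theta_i$ be the larger root of $\psi_i=-R'$ if $y_i\ge0$, and the smaller root otherwise. Since $R'<I_i(0)$, the number $t_i=(y_i+2\delta)/\psi_i'(\theta_i)$ is positive and finite. Consider the event that the next $\lceil nt_i\rceil$ unused entries $X$ of list $i$ satisfy $-\sigma_i\sum X>n(y_i+\delta)$. The rate function of $-\sigma_iX$ at $\psi_i'(\theta_i)$ equals $\theta_i\psi_i'(\theta_i)+R'$. By Cramér's theorem, the event has probability at least
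$$\exp\{-n[\theta_i(y_i+2\delta)+R't_i]-o(n)\}.$$
These events are independent of each other and of the first $n$ steps.

Suppose that they all occur, together with $B_n$. Then each system in $G$ is misclassified when it completes its additional entries. The last system to do so gives an error at a step no earlier than $n(1+\sum_Gt_i)$. By (3),
$$\sum_ip_iK_i+\delta+\sum_{i\in G}[\theta_i(y_i+2\delta)+R't_i]\ge R'\Big(1+\sum_{i\in G}t_i\Big).$$
The terms in $t_i$ cancel. Letting $\delta\downarrow0$ and $R'\uparrow R(\nu)$ gives (2). ⊗

The next fact explains why further changes of course need not be considered. Let $u_{ij}^+$ and $u_{ij}^-$ be the slopes of $\varphi_{ij}$ on the positive and negative half-lines.

**Lemma 1** *Let $\nu$ satisfy A1 and A2, and let $0<R\le\min_iI_i(0)$. For each sign $\tau$ and each real $x$, we have $I_i(x)+u_{ij}^\tau x\ge0$. If $\tau x\le0$, then $I_i(x)+u_{ij}^\tau x\ge R$.*

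*Proof:* By the definition of $I_i$,
$$I_i(x)\ge R-\theta\sigma_ix\qquad\text{for }\theta\in[a_i,b_i]. \tag{5}$$
A nonzero slope equals $\sigma_ia_i$ or $\sigma_ib_i$, and then (5) gives both claims. If $u_{ij}^\tau=0$, then $\tau=\sigma_i$. In that case $I_i(x)\ge0$ always, and (5) gives $I_i(x)\ge R$ when $\tau x\le0$. ⊗

Thus a system whose sum is moving toward zero pays for the time spent on it, under every configuration at once. We will also use the inequality $K(Q_i\|\nu_i)\ge I_i(m_i)$, which follows from Jensen's inequality.

## 3 ALGORITHMS THAT REACH THE LIMITS

Assume Condition L, and suppose first that $\mathscr D$ is countable. The construction uses the idea of Blackwell's (1956) approachability theorem, with an exponential-weights potential (see Cesa-Bianchi and Lugosi 2006).

List the pairs $(\nu,j)$ as $k=1,2,\dots$, with repetitions if there are finitely many. Write $R_k$, $\nu_{ki}$, $\varphi_{ki}$ and $u_{ki}^\pm$ for the quantities that belong to pair $k$ and system $i$. Let $P_i^0$ be a probability law that dominates every $\nu_{ki}$, with densities $f_{ki}$. Let $E_0$ denote expectation when the systems have laws $P_i^0$. With $L_k(n)$ the product of the densities $f_{ki}$ over the first $n$ observations, set
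$$Z_k(n)=L_k(n)\exp\Big\{nR_k-\sum_i\varphi_{ki}(S_i(n))\Big\}.$$
If $k=(\nu,j)$ and system $j$ is misclassified, then every $\varphi_{ki}(S_i(n))\le0$. Therefore
$$P_\nu(\text{system $j$ is misclassified at step }n)\le e^{-nR_k}E_0Z_k(n). \tag{6}$$
Our aim is to keep every $E_0Z_k(n)$ subexponential.

We first smooth the kink of $\varphi_{ki}(s)=u_{ki}^-s+(u_{ki}^+-u_{ki}^-)s^+$. For $\eta>0$, define $Z_k^\eta$ by replacing $s^+$ with $\eta^{-1}\log(1+e^{\eta s})$. Put $w_i=1/(1+e^{-\eta S_i(n)})$. An observation $x$ from system $i$ multiplies $Z_k^\eta$ by
$$z_{ki}(x)=f_{ki}(x)\exp\Big\{R_k-u_{ki}^-x-(u_{ki}^+-u_{ki}^-)\,\eta^{-1}\log(1-w_i+w_ie^{\eta x})\Big\}.$$
Both this factor and the corresponding factor for $Z_k$ are at most
$$\bar z_{ki}(x)=f_{ki}(x)e^{R_k}\big(e^{-u_{ki}^-x}+e^{-u_{ki}^+x}\big),\qquad\text{and}\quad\int\bar z_{ki}\,dP_i^0\le2e^{R_k}. \tag{7}$$
For a probability vector $\pi$ on $\{1,\dots,l\}$, let
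$$H_i(\pi,w_i,\eta)=\int\Big(\sum_{k\le l}\pi_kz_{ki}^\eta\Big)^{1/\eta}dP_i^0.$$

**Lemma 2** *Under A1, A2 and Condition L, for every $l$,*
$$\limsup_{\eta\downarrow0}\ \sup_{\pi,\ w\in[0,1]^r}\ \min_iH_i(\pi,w_i,\eta)\le1.$$

*Proof:* Suppose not. Then there is a sequence along which $\eta\to0$, the arguments converge to some $(\pi,w)$, and $\min_iH_i$ stays above a constant greater than 1. Along this sequence, $z_{ki}$ converges pointwise to
$$\tilde z_{ki}(x)=f_{ki}(x)\exp\{R_k-(w_iu_{ki}^++(1-w_i)u_{ki}^-)x\}.$$
The integrand of $H_i$ is a power mean, and power means increase with their order. Bound it by the mean of a fixed order $\eta'$, pass to the limit along the sequence, and then let $\eta'\downarrow0$. Dominated convergence, justified by (7), gives
$$\tilde H_i:=\int\prod_k\tilde z_{ki}^{\,\pi_k}\,dP_i^0>1\qquad\text{for every }i.$$
Here and in the rest of the proof, $k$ ranges over the support of $\pi$.

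Let $Q_i$ have density $q_i=\prod_k\tilde z_{ki}^{\,\pi_k}/\tilde H_i$. Its mean $m_i$ is finite, because $q_i\le\sum_k\bar z_{ki}$ and A2 holds. Each $\log(\tilde z_{ki}/q_i)$ has a $Q_i$-integrable positive part, since $\log v\le v$. The $\pi$-average of these functions is the constant $\log\tilde H_i$, so each of them is integrable. Hence each $K(Q_i\|\nu_{ki})$ is finite, and integration gives
$$0>-\log\tilde H_i=\sum_k\pi_k\big[w_id_{ki}^++(1-w_i)d_{ki}^-\big], \tag{8}$$
where $d_{ki}^\pm=K(Q_i\|\nu_{ki})+u_{ki}^\pm m_i-R_k$.

Let $\tau_i$ be the sign of $m_i$, chosen arbitrarily if $m_i=0$. Lemma 1 gives $d_{ki}^{-\tau_i}\ge0$ for every $k$. So (8) forces
$$\sum_k\pi_kd_{ki}^{\tau_i}<0\qquad\text{for every }i.$$
On the other hand, $u_{ki}^{\tau_i}m_i=\varphi_{ki}(m_i)$. Condition L therefore supplies $p\in\mathscr M$ with $\sum_ip_id_{ki}^{\tau_i}\ge0$ for every $k$. The sum $\sum_{i,k}p_i\pi_kd_{ki}^{\tau_i}$ is then both negative and nonnegative, a contradiction. ⊗

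The algorithm works in stages, and stage $l$ protects the first $l$ pairs. By Lemma 2, choose $\eta_l>0$ such that $\min_iH_i(\pi,w_i,\eta_l)\le e^{1/l}$ for all $\pi$ and $w$. For positive weights $\omega_k$, put
$$\Phi_l(n)=\Big(\sum_{k\le l}\big(\omega_kZ_k^{\eta_l}(n)\big)^{\eta_l}\Big)^{1/\eta_l}.$$
Smoothing changes $s^+$ by at most $\eta_l^{-1}\log2$. By this and (7), there is a constant $C_l\ge1$, independent of the weights, such that always
$$H_i\le C_l,\qquad C_l^{-1}\max_{k\le l}\omega_kZ_k\le\Phi_l\le C_l\max_{k\le l}\omega_kZ_k. \tag{9}$$
Set $n_1=0$. For $l\ge2$ choose integers $n_l\ge n_{l-1}+r$ with $n_l\ge l\sum_{m\le l}\log(2C_m^{r+2})$. Finally, set $\omega_l=(2e^{R_l})^{-n_l}$.

**Algorithm 1.** Stage $l$ consists of steps $n_l+1,\dots,n_{l+1}$.

1. Begin the stage by sampling each system once.
2. At every other step, compute the current $w_i$ and $\pi_k=(\omega_kZ_k^{\eta_l}/\Phi_l)^{\eta_l}$ for $k\le l$.
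3. Sample the first system that minimizes $H_i(\pi,w_i,\eta_l)$. If $\Phi_l=0$, sample system 1.

**Theorem 1** *Under A1–A3, a target is attainable if and only if it satisfies Condition L.*

*Proof:* Necessity is Proposition 1. For sufficiency, first let $\mathscr D$ be countable and run Algorithm 1. If system $i$ is sampled at step $n+1$, the conditional $E_0$-expectation of $\Phi_l(n+1)$ is $H_i\Phi_l(n)$.

Put $V_l(n)=E_0\max_{k\le l}\omega_kZ_k(n)$ and $V_0=0$. For $n_l\le n\le n_{l+1}$, (9) gives
$$V_l(n)\le C_l^{r+2}e^{(n-n_l)/l}\,V_l(n_l).$$
By (7), $\omega_lE_0Z_l(n_l)\le1$, so $1+V_l(n_l)\le2(1+V_{l-1}(n_l))$. Let $l(t)$ be the stage that contains step $t$. Iterating these bounds yields
$$\log\big(1+V_{l(n)}(n)\big)\le\sum_{m\le l(n)}\log(2C_m^{r+2})+\sum_{t\le n}\frac1{l(t)}=o(n),$$
by the choice of the $n_l$. Hence $E_0Z_k(n)\le\omega_k^{-1}e^{o(n)}$ for each fixed $k$, and (6) shows that $R$ is attained.

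Now let $\mathscr D$ be general. For each sign pattern, choose a countable dense subset of the set of points $(\nu,R(\nu))$ with that pattern. Run Algorithm 1 for the resulting countable model $\mathscr D_0$. It samples every system infinitely often on every path.

Given $\nu\in\mathscr D$, take $\nu'\in\mathscr D_0$ with the same pattern, such that $\nu'\to\nu$ and $R(\nu')\to R(\nu)$. For an event $B$ determined by the first $n$ steps, Hölder's inequality gives
$$P_\nu(B)\le\Big(\max_i\int(d\nu_i/d\nu_i')^q\,d\nu_i'\Big)^{n/q}P_{\nu'}(B)^{1-1/q}.$$
The error events under $\nu$ and $\nu'$ coincide. By A3, the rate at $\nu$ is therefore at least $(1-1/q)R(\nu)$. Let $q\to\infty$. ⊗

**Corollary 1** *Under A1–A3, a target is attainable on $\mathscr D$ if and only if it is attainable on every subset of at most $r$ configurations.*

*Proof:* Suppose it is attainable on all such subsets. Proposition 1 gives part (i) of Condition L. For fixed $Q$, each inequality (2) defines a compact convex subset of the $(r-1)$-dimensional set $\mathscr M$, and any $r$ of these subsets intersect. By Helly's theorem they all intersect, so Theorem 1 applies. The converse is immediate. ⊗

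We next remove the restriction to sample means. Let $\kappa_i>0$ solve $\psi_i(\kappa_i)=0$. The *associated law* (Feller 1971, Chapter XII) is $\bar\nu_i(dx)=e^{-\kappa_i\sigma_ix}\nu_i(dx)$. Its mean has the opposite sign, and $\bar\psi_i(\theta)=\psi_i(\kappa_i-\theta)$, so it has the same value of $I_i(0)$.

Call $(\mathscr D,R)$ *symmetric* if replacing any one $\nu_i$ by $\bar\nu_i$ preserves both membership in $\mathscr D$ and the value of $R$. If the model is closed under this replacement, every target that depends only on $I_1(0),\dots,I_r(0)$ is symmetric.

**Theorem 2** *Let A1 and A2 hold, and let $(\mathscr D,R)$ be symmetric. Suppose that $R$ is attained by an anytime sampling rule, which may abandon systems, together with arbitrary decision rules. Then $R$ is attainable in the sense of Section 2. Under A3, Condition L is thus necessary and sufficient in this wider class too.*

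*Proof:* At steps that are perfect squares, insert replicates of the systems in rotation, and let the original rules ignore them. Every system is now sampled infinitely often, and $R$ is still attained.

Fix $\nu$, and put the uniform prior on the $2^r$ configurations obtained by replacing some of its laws by their associates. The posterior odds that system $i$ is feasible are $\exp(\kappa_iS_i(n))$. Deciding by the sign of $S_i(n)$ therefore minimizes the sum of $g_n$ over these configurations. Under the original decision rules that sum is at most $\exp(-nR(\nu)+o(n))$, so the same is true for sample means. ⊗

Algorithm 1 is not intended for computation. There is a much simpler algorithm when $p$ in (2) can be chosen as a function of the means alone. It simulates a batch first and accounts for it afterwards, a device adapted from the delayed tracking of Komiyama, Tsuchiya, and Honda (2022). Its input is a Borel *rule* $p:(\mathbb R\setminus\{0\})^r\to\mathscr M$.

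**Algorithm 2.** Cut each system's list into consecutive batches of sizes $1,2,3,\dots$. Keep a continuous clock $t$ and, for each system, a real position $h_i$ in its list and a number $s_i$. All start at zero.

1. Whenever $h_i$ reaches the start of a batch, pause the clock, simulate the batch, and let $x_i$ be its mean.
2. If some system has $x_i=0$ or $s_ix_i<0$, let $v$ be the unit vector of the first such system. Otherwise let $v=p(x)$.
3. Advance the clock with $dh_i=(v_i+(1+t)^{-1})\,dt$ and $ds_i=x_i\,dh_i$, until a new batch is reached or a nonzero $s_i$ reaches zero. Return to step 1.

The term $(1+t)^{-1}$ ensures that every system is sampled infinitely often. Let $\mathscr X$ be the set of $x$ with $x_i\ne0$ and $I_i(x_i)<\infty$ for all $i$.

**Theorem 3** *Let $\nu$ satisfy A1 and A2. Algorithm 2 attains at $\nu$ every rate $0<R\le\min_iI_i(0)$ such that*
$$\sum_ip_i(x)\big[I_i(x_i)+\varphi_{ij}(x_i)\big]\ge R\qquad\text{for all }x\in\mathscr X\text{ and all }j. \tag{10}$$
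*If $p$ is continuous at $\mu$, then $N(n)/n\to p(\mu)$ almost surely.*

*Proof:* Define the cost of a batch of system $i$ as its size times $I_i$ of its mean. By the Chernoff bound on each side of $\mu_i$, a cost exceeds $z$ with probability at most $2e^{-z}$. In particular, all costs are almost surely finite. Fix $j$ and put
$$W(t)=\sum_i\Big[\int_0^tI_i(x_i)\,dh_i+\varphi_{ij}(s_i(t))\Big].$$
Its right derivative is $\sum_i\dot h_i[I_i(x_i)+u_{ij}^{\tau_i}x_i]$. Here $\tau_i$ is the sign of $s_i$, or of $x_i$ if $s_i=0$, and is arbitrary if both vanish. By Lemma 1 every bracket is nonnegative, and the bracket of a system given priority in step 2 is at least $R$. If no system has priority, then $u_{ij}^{\tau_i}x_i=\varphi_{ij}(x_i)$ for all $i$, and (10) applies. Thus $W(t)\ge Rt$.

The first $n$ replicates involve $O(\sqrt n)$ batches, each of size $O(\sqrt n)$. Since $\sum_ih_i=t+r\log(1+t)$, the $n$th replicate is generated at a clock time $t\ge n-O(\sqrt n)$. At that moment, imagine advancing each $h_i$ to $N_i(n)$, treating an unfinished batch as a shorter batch. This turns $s_i$ into $S_i(n)$, and by Lemma 1 it does not decrease $W$. If system $j$ is misclassified, all the $\varphi$ terms are then nonpositive. So the total cost of the batches is at least $Rn-O(\sqrt n)$.

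For each of the at most $(n+1)^r$ possible count vectors, this total is a sum of $O(\sqrt n)$ independent costs. Each cost $T$ satisfies $Ee^{(1-\varepsilon)T}\le2/\varepsilon$ for $0<\varepsilon<1$. Markov's inequality and a union bound give $g_n\le\exp(-(1-\varepsilon)Rn+o(n))$. Let $\varepsilon\downarrow0$.

Finally, the batch means converge to $\mu$ almost surely, by the Borel–Cantelli lemma. Hence eventually $s_ix_i>0$ for all $i$, and $v\to p(\mu)$. ⊗

Call a model *one-parameter* if, for each $i$, its laws $\nu_i$ are exponential tilts of one fixed law. Examples are normal outputs with known variances, and Bernoulli, Poisson or exponential outputs.

**Corollary 2** *Consider a one-parameter model that satisfies A1 and A2.*

*(a) Every attainable target is attained by Algorithm 2 with a suitable rule.*

*(b) Let $p$ be a rule that is continuous on $\mathscr X$. Suppose that a procedure has $N(n)/n\to p(\mu)$ in probability at every configuration of tilts with nonzero means. Then any rate that it attains at $\nu\in\mathscr D$ is attained there by Algorithm 2 with rule $p$.*

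*Proof:* The set $\mathscr X$ does not depend on $\nu$, and $I_i(x_i)$ is continuous on it. For $x\in\mathscr X$, let $Q_i$ be the tilt with mean $x_i$, or the point mass at $x_i$ if $x_i$ is an endpoint of the support. Then $K(Q_i\|\nu_i)=I_i(x_i)$ for every $\nu$ in the model, so (2) becomes (10).

For (a), Proposition 1 gives for each $x$ a nonempty compact set of solutions $p$. This correspondence has a closed graph in $\mathscr X\times\mathscr M$, so it has a Borel selection. For (b), the vector in (4) must be $p(x)$ when $x$ is interior to $\mathscr X$. So (10) holds in the interior, and on all of $\mathscr X$ by continuity. In both cases Theorem 3 completes the proof. ⊗

Part (b) identifies the best rate that is compatible with a prescribed continuous limiting allocation. It is the supremum of the rates allowed in Theorem 3.

## 4 EXAMPLES

**Example 1 (the best rate at one configuration).** *Let $\mathscr D=\{\nu\}$ satisfy A1 and A2. The largest attainable rate is the unique solution $R^*$ of*
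$$\sum_{i=1}^r\frac{a_i(R)}{b_i(R)}=1, \tag{11}$$
*and $R^*$ is strictly larger than (1).*

The left side of (11) increases continuously from 0 to a value above 1 on $(0,\min_iI_i(0)]$, so $R^*$ is well defined and smaller than $\min_iI_i(0)$.

Suppose that $R<\min_iI_i(0)$ is attainable, and take $Q_i(dx)\propto e^{-a_i\sigma_ix}\nu_i(dx)$. Then $\sigma_im_i>0$ and $K(Q_i\|\nu_i)=R-a_i|m_i|$. So (2) reads
$$p_jb_j|m_j|\ge\sum_ip_ia_i|m_i|>0\qquad\text{for all }j.$$
Multiplying by $a_j/b_j$ and summing over $j$ gives $\sum_ja_j/b_j\le1$. Hence no rate above $R^*$ is attainable.

Conversely, (5) gives
$$I_i(x_i)+\varphi_{ij}(x_i)-R\ \ge\ \begin{cases}(\mathbf 1\{i=j\}\,b_i-a_i)\,|x_i|,&\sigma_ix_i>0,\\ (b_i-a_i)\,|x_i|,&\sigma_ix_i<0.\end{cases} \tag{12}$$
The rule $p_i(x)\propto1/(b_i|x_i|)$ therefore satisfies (10) at $R=R^*$.

For $R<I_i(0)$, strict convexity gives $a_i<\theta_i^*R/I_i(0)$, while $b_i>\theta_i^*$. Thus $1<R^*\sum_i1/I_i(0)$, which is the comparison with (1).

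For instance, Szechtman and Yücesan (2008) consider unit-variance normal systems with means $9.20$, $8.50$, $9.00$, $9.80$, $10.01$ and threshold $9.50$. There (1) is about $0.0161$ and $R^*$ is about $0.0369$.

**Example 2 (an indifference zone).** *Fix for each system a law satisfying A2 and a number $c_i>0$. Let $\mathscr D$ consist of all configurations of tilts with $I_i(0)\ge c_i$. Let $a_i^\pm,b_i^\pm$ be the roots for the feasible and the infeasible tilt with $I_i(0)=c_i$. The largest constant rate that any anytime sampling rule and decision rule can guarantee on $\mathscr D$ solves*
$$\sum_{i=1}^r\max\Big\{\frac{a_i^+(R)}{b_i^+(R)},\ \frac{a_i^-(R)}{b_i^-(R)}\Big\}=1.$$

The upper bound follows from Theorem 2 and Example 1, applied to the $2^r$ boundary configurations.

For the converse, the two boundary tilts are associated, so $b_i^+-a_i^+=b_i^--a_i^-$. Tilts are stochastically ordered, so moving away from the threshold enlarges the interval $[a_i,b_i]$. With $\tau_i$ the sign of $x_i$, the right side of (12) is therefore at least $(\mathbf 1\{i=j\}b_i^{\tau_i}-a_i^{\tau_i})|x_i|$ for every $\nu\in\mathscr D$. Hence the single rule $p_i(x)\propto1/(b_i^{\tau_i}|x_i|)$ satisfies (10) throughout $\mathscr D$.

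For normal outputs with known variances, the boundary ratio $a_i^\pm/b_i^\pm$ equals $(1-\sqrt{1-R/c_i})/(1+\sqrt{1-R/c_i})$. The optimal rate can then be written as
$$\max_{\rho\in\mathscr M}\ \min_i\ \frac{4\rho_i}{(1+\rho_i)^2}\,c_i,$$
whereas static allocations give $\max_\rho\min_i\rho_ic_i$. With all $c_i=c$, these values are $4rc/(r+1)^2$ and $c/r$.

For $r=2$ the optimum is $8c/9$, although the stationary bound permits the rate $c$. To see the latter, take $R=c$, so that $a_i^\pm=b_i^\pm$. By (5), the rule above gives $\sum_ip_i(x)I_i(x_i)\ge c$ whenever some $x_i$ has the wrong sign. The second phase in Proposition 1 is therefore essential.

**Example 3 (all light-tailed laws).** *Let $\mathscr D$ contain every configuration that satisfies A1 and A2, and let $R=F(I_1(0),\dots,I_r(0))$ with $F>0$. Then $R$ is attainable if and only if there is one $p\in\mathscr M$ with $F(c)\le\min_ip_ic_i$ for all $c\in(0,\infty)^r$.*

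Sufficiency follows from static sampling and the Chernoff bound. For necessity we use Proposition 1, which does not need A3. Let every $Q_i$ be the point mass at 1, and let $p$ be the corresponding vector.

A law with mass $\beta$ at $1$ and mass $1-\beta$ at $-q/(1-q)$ is feasible when $\beta>q$, and has
$$I(0)=q\log\frac q\beta+(1-q)\log\frac{1-q}{1-\beta}.$$
Fix $c$, $j$ and a small $\varepsilon>0$. For system $j$, take $\beta=e^{-c_j-\varepsilon}$ and choose $q\in(\beta,1)$ with $I_j(0)=c_j$. For $i\ne j$, take $\beta=e^{-\varepsilon}$ and choose $q\in(0,\beta)$ with $I_i(0)=c_i$. Every $\varphi_{ij}(1)$ is nonpositive, so (2) gives $F(c)\le p_jc_j+\varepsilon$. Let $\varepsilon\downarrow0$.

For the target (1), the condition would force $p_i\propto1/c_i$ for every $c$, which is impossible. So (1) can be exceeded at each configuration separately, by Example 1, but no procedure attains it at all of them.

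## 5 CONCLUDING REMARKS

Under A1–A3, Condition L describes all decay rates of anytime procedures that sample every system infinitely often and decide by sample means. For symmetric models and targets, it covers all anytime sampling rules and decision rules. A dynamic allocation problem is thereby reduced to static linear inequalities, in which the roots of $\psi_i(\theta)=-R$ account for the effect of time.

Two questions remain open. First, Proposition 1 uses accuracy at every large budget, so it does not limit procedures that know the budget in advance. Second, Lemma 1 uses the fact that a scalar sum moves either toward the threshold or away from it. A feasible region in higher dimensions would need a replacement for that dichotomy.
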